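\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\mI}{\mathcal I}
\newcommand{\mL}{\mathcal L}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\prox}{prox}

\title{Dimension-Dependent Sustained Convergence Rates for Fixed-Point Iterations of Generalized Averaged Nonexpansive Operators in Euclidean Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
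We study how slowly a single fixed-point iteration can converge in $\bR^n$ with an inner product norm. For an averaged nonexpansive operator with a fixed-point, the distance between consecutive iterates is $o(k^{-1/2})$. In infinite dimensions it can stay above $k^{-\alpha}$ for all large $k$, for any $\alpha>1/2$. We show that in $\bR^n$ the infimum $\alpha_n$ of the exponents that can be sustained in this way is strictly larger than $1/2$. For every odd $n=2p+1\geq9$, it is the root in $(0,1)$ of
\[
(2p-2)^{p-1}\alpha^p=p^p(1-\alpha),
\]
and $\alpha_n=\frac12+\frac{\ln n+O(1)}{n}$ over all $n$. For $n\geq4$ and bounded H\"older regularity with exponent $\theta\in[\frac12,1)$, the corresponding infimum for the distance to the limit is exactly $\theta^{-1/\lfloor n/2\rfloor}$ times the known exponent $\frac{\theta}{2(1-\theta)}$. The improved rates hold along subsequences, and planar examples show that this restriction is necessary. No smoothness or semialgebraicity is assumed. The upper estimates extend to generalized averaged nonexpansive operators of every exponent $\gamma>1$. In large odd dimensions, the estimate for consecutive iterates is sharp for every such $\gamma$ if operators defined on compact sets are admitted.
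\end{abstract}

\section{Introduction}
This paper concerns the convergence rates of fixed-point algorithms in a space of given finite dimension. The proximal point algorithm, Douglas--Rachford splitting and many primal-dual algorithms in imaging and machine learning have the form $x^{k+1}=Tx^k$, where $T$ is averaged nonexpansive with respect to an inner product norm \cite{BC,LX}. When $T$ has a fixed-point, the local convergence rate, which is that of $\|x^{k+1}-x^k\|$, is $o(k^{-1/2})$; see \cite{BB,BL,DY}. When $T$ is also H\"older regular with exponent $\theta\in(0,1)$, Borwein, Li and Tam \cite{BLT} showed that the global convergence rate, which is that of the distance to the limit, is $O(k^{-\theta/(2(1-\theta))})$. Other error bounds are treated in \cite{LL}. Lin and Xu \cite{LX} introduced generalized averaged nonexpansive (GAN) operators on $\bR^n$ with exponent $\gamma$, the averaged case being $\gamma=2$. They obtained the rates $o(k^{-1/\gamma})$ and $O(k^{-\theta/(\gamma(1-\theta))})$.

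Two kinds of examples support the view that the exponent $1/2$ is optimal. In the first kind, the number of iterations is fixed and the operator is then chosen to suit it. Gu and Yang \cite{GY} found the exact worst case of the proximal point algorithm in this way, using a planar example. The recent examples for splitting methods in \cite{CSYZZ,LH} also depend on the number of iterations. In the second kind, one sequence is slow at all times. For every $\alpha>1/2$, Davis and Yin \cite{DY} constructed a Douglas--Rachford sequence with $\|x^{k+1}-x^k\|\geq(k+1)^{-\alpha}$ for all $k\geq1$, in an infinite-dimensional space. Neither kind describes the long-run behavior of one operator on $\bR^n$. This leaves two questions. Can a single iteration in $\bR^n$ remain nearly as slow as the known rates permit? If it cannot, what is the slowest power of $k$ that it can sustain?

We answer the first question in the negative for every dimension and every $\gamma>1$, for both rates. For the second question, let $n\geq2$, $p:=\lfloor n/2\rfloor$ and
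\begin{equation}\label{Ap}
A_p(\gamma):=\min_{\xi\geq1}\frac{1+\xi^p/\gamma}{1+\xi^{p-1}}>\frac1\gamma .
\end{equation}
For every $\alpha<A_p(\gamma)$, the iteration of a GAN operator with a fixed-point attains the local rate $k^{-\alpha}$ somewhere in every sufficiently late range $K\leq k\leq K^C$. If $n$ is odd and $p\geq2\gamma/(\gamma-1)$, then every power $k^{-\alpha}$ with $A_p(\gamma)<\alpha<1$ is the exact local rate of some iteration. These examples are defined on all of $\bR^n$ when $\gamma=2$, and on compact sets otherwise. In particular, the least dimension in which an averaged iteration can sustain $k^{-1/2-\eps}$ is $(1+o(1))\eps^{-1}\ln(1/\eps)$. For the global rate, we find the exact threshold when $\gamma=2$, $\theta\geq1/2$ and $n\geq4$.

The reason for these thresholds is geometric. A bounded iteration whose steps are much longer than $1/k$ must be rotating. The GAN inequality limits the lifetime of each rotation, so slower rotations must keep taking over. Two rotations with very different periods must lie in almost orthogonal planes, unless the later one is very small. Since only $\lfloor n/2\rfloor$ such planes are available, the question becomes a scheduling problem. A qualitative ancestor of this picture is the theorem of Dafermos and Slemrod \cite{DS} that a contraction semigroup acts isometrically on its $\omega$-limit sets. Here the limit set is one point, and all the rotations are transient.

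The paper has seven sections. Section 2 defines sustained rates and collects basic facts. Section 3 proves the estimate behind all our upper bounds. Sections 4 and 5 treat the local and the global rate, with the corresponding examples. Section 6 applies the results to optimization algorithms, and Section 7 concludes.

\section{GAN operators and sustained rates}
In this section, we fix the terminology and record some elementary facts. Throughout, $n\geq2$, $\gamma>1$, and $\|\cdot\|$ is induced by an inner product $\langle\cdot,\cdot\rangle$ on $\bR^n$.

\begin{definition}
Let $D\subset\bR^n$ and $\mu>0$. An operator $T:D\to D$ is $\mu$-GAN with exponent $\gamma$ if
\begin{equation}\label{GAN}
\|Tx-Ty\|^\gamma+\mu\|(\mI-T)x-(\mI-T)y\|^\gamma\leq\|x-y\|^\gamma
\quad\text{for all }x,y\in D.
\end{equation}
A sequence $x^k=T^kx^0$ is called a Picard sequence of $T$.
\end{definition}

For $D=\bR^n$ this is the definition of \cite{LX}. For $\gamma=2$, inequality \eqref{GAN} says that $(1+\mu)T-\mu\mI$ is nonexpansive, that is, $T$ is $\frac1{1+\mu}$-averaged. Kirszbraun's theorem \cite{Ki} extends every nonexpansive map from a subset of a Euclidean space to the whole space. Hence every $\mu$-GAN operator with exponent $2$ extends to one on $\bR^n$.

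\begin{definition}
A nonnegative sequence $\{e_k\}$ \emph{sustains} the exponent $\alpha$ if $\liminf_{k\to\infty}k^\alpha e_k>0$. We denote by $\alpha_n(\gamma)$ the infimum of the exponents sustained by $\{\|x^{k+1}-x^k\|\}$, over all Picard sequences of GAN operators with exponent $\gamma$ that act on a subset of $\bR^n$ and have a fixed-point.
\end{definition}

Clearly $\alpha_n(\gamma)$ is nonincreasing in $n$. For a Picard sequence we write
\[
a_k:=x^k-x^{k+1},\qquad r_k:=\|a_k\|,\qquad m_k:=\tfrac12(x^k+x^{k+1}),\qquad
q(s,t):=\langle a_s-a_t,m_s-m_t\rangle .
\]
The pairs $(m_k,a_k)$ come from Minty's correspondence between nonexpansive and monotone operators \cite{Mi}. A \emph{weight} is a finitely supported real sequence $\phi$ with $\sum_s\phi_s=0$. We put $a(\phi):=\sum_s\phi_sa_s$ and $m(\phi):=\sum_s\phi_sm_s$.

\begin{lemma}\label{basic}
For a Picard sequence of a $\mu$-GAN operator with exponent $\gamma$, the following hold:
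\begin{itemize}
\item[$(i)$] $\{r_k\}$ is nonincreasing, and $\mu\sum_{t\geq k}\|a_t-a_{t+1}\|^\gamma\leq r_k^\gamma$.
\item[$(ii)$] $q\geq0$, and $\sum_{u\geq0}q(s+u,t+u)\leq\frac12\|x^s-x^t\|^2$.
\item[$(iii)$] For any weights $\phi,\psi$,
\[
S(\phi,\psi):=\langle a(\phi),m(\psi)\rangle+\langle a(\psi),m(\phi)\rangle=-\sum_{s,t}\phi_s\psi_t\,q(s,t).
\]
\end{itemize}
\end{lemma}
\begin{proof}
Applied to $x^t$ and $x^{t+1}$, inequality \eqref{GAN} gives $\mu\|a_t-a_{t+1}\|^\gamma\leq r_t^\gamma-r_{t+1}^\gamma$, which proves $(i)$. Item $(ii)$ follows from $2q(s,t)=\|x^s-x^t\|^2-\|x^{s+1}-x^{t+1}\|^2$. For $(iii)$, expand $q(s,t)$. The terms that depend on only one index vanish on summation.
\end{proof}

We next describe the numbers $A_p=A_p(\gamma)$ defined in \eqref{Ap}.

\begin{lemma}\label{Alemma}
Let $p$ be a positive integer.
\begin{itemize}
\item[$(i)$] We have $1/\gamma<A_p\leq(1+1/\gamma)/2$, with equality on the right if $(p-1)\gamma\leq p+1$.
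\item[$(ii)$] If $p\geq2\gamma/(\gamma-1)$, then the minimum in \eqref{Ap} is attained at some $\xi_p>1$ with $A_p\xi_p^{p-1}\geq1$. Moreover, $A_p$ is the unique root in $(0,1)$ of $((p-1)\gamma)^{p-1}\alpha^p=p^p(1-\alpha)$.
\item[$(iii)$] As $p\to\infty$, $\gamma A_p=1+\big(\ln p+1+\ln(\gamma-1)+o(1)\big)/p$.
\end{itemize}
\end{lemma}
\begin{proof}
The quotient in \eqref{Ap} exceeds $1/\gamma$, tends to infinity with $\xi$, and equals $(1+1/\gamma)/2$ at $\xi=1$. Its derivative has the sign of $\xi^p+p\xi-(p-1)\gamma$. This proves $(i)$.

In case $(ii)$ we have $(p-1)\gamma>p+1$, so the derivative vanishes at a unique $\xi_p>1$. There the quotient equals the ratio of the derivatives of its numerator and denominator. Thus
\[
A_p=\frac{p\,\xi_p}{(p-1)\gamma},\qquad \xi_p^p=(p-1)\gamma(1-A_p).
\]
Eliminating $\xi_p$ gives the stated equation, whose two sides are monotone in opposite directions. Also, $A_p\xi_p^{p-1}=p(1-A_p)\geq p(\gamma-1)/(2\gamma)\geq1$.

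The same two identities give, in turn, $\xi_p\to1$, $A_p\to1/\gamma$ and $\xi_p^p=(\gamma-1+o(1))p$. Substituting this into $\gamma A_p=p\xi_p/(p-1)$ proves $(iii)$.
\end{proof}

\section{Rotations in a Picard sequence}
In this section, we prove one estimate that covers both the local and the global rate. For $\theta\in[0,1)$, we call a Picard sequence \emph{$\theta$-normalized} if
\begin{equation}\label{norm}
\|x^s-x^t\|\leq r_k^\theta\quad\text{whenever }s,t\geq k,
\end{equation}
where $r_k^0:=1$. Then $r_k\leq r_k^\theta$, so $r_k\leq1$ and the sequence has diameter at most $1$.

\begin{theorem}\label{core}
Let $p:=\lfloor n/2\rfloor$, $\mu>0$, $\theta\in[0,1)$ and $\lambda\in[1,\gamma)$. Put
\[
\bar\gamma:=\gamma(1-\theta),\qquad \alpha:=\lambda/\bar\gamma,\qquad
\Theta:=\bar\gamma-\max\{1-2\theta,\,(1-2\theta)\lambda\},
\]
and suppose that
\begin{equation}\label{star}
\max_{1\leq\xi\leq\lambda}\xi^{p-1}\big(\lambda-(1-\theta)\xi\big)<\Theta .
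\end{equation}
Then there is $C=C(n,\gamma,\mu,\theta,\lambda)>1$ with the following property. For every $\theta$-normalized Picard sequence in $\bR^n$ of a $\mu$-GAN operator with exponent $\gamma$, and every $K\geq C$, some integer $k\in[K,K^C]$ satisfies $r_k<k^{-\alpha}$.
\end{theorem}

We need two lemmas, both about such a $\theta$-normalized sequence. The first finds a speed $v$ and a time scale $H$ at which a slow sequence bends. Write $\Delta_H(t):=x^t-2x^{t+H}+x^{t+2H}$.

\begin{lemma}\label{block}
Let $\tau$ be a positive integer such that $r_t\geq t^{-\alpha}$ for $\tau\leq t<2\tau$, and let $L:=\lceil\alpha\log_2(2\tau)\rceil+1$. Then there are $v\in(0,1]$, a positive integer $H$ and a set $G$ of at least $\tau/L^2$ integers in $[\tau,2\tau)$ such that
\begin{equation}\label{bend}
\frac v2<r_t\leq v,\qquad\|\Delta_H(t)\|\geq\frac{vH}{2L}\qquad\text{for all }t\in G.
\end{equation}
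Moreover,
\begin{equation}\label{Hrange}
\frac{(\mu\tau/L^2)^{1/\gamma}}{2L}\leq H\leq4Lv^{\theta-1}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $t\in[\tau,2\tau)$ and let $c_l:=2^{-l}(x^t-x^{t+2^l})$. Then $\|c_0\|=r_t$, $\|c_L\|\leq2^{-L}\leq r_t/2$, and $c_l-c_{l+1}=2^{-l-1}\Delta_{2^l}(t)$. Hence some $H\in\{1,2,4,\dots,2^{L-1}\}$ satisfies $\|\Delta_H(t)\|\geq Hr_t/L$. Also, $v/2<r_t\leq v$ for some $v\in\{1,2^{-1},\dots,2^{1-L}\}$. One of these $L^2$ pairs $(v,H)$ serves at least $\tau/L^2$ values of $t$. This proves \eqref{bend}.

By \eqref{norm}, $\|\Delta_H(t)\|\leq2v^\theta$ on $G$, which gives the upper bound in \eqref{Hrange}. For the lower bound, write
\[
\Delta_H(t)=\sum_{s=0}^{H-1}\sum_{u=0}^{H-1}(a_{t+s+u}-a_{t+s+u+1}).
\]
Minkowski's inequality in $\ell^\gamma(G)$ and Lemma \ref{basic} $(i)$, with $k=\min G$, yield
$|G|^{1/\gamma}vH/(2L)\leq H^2v\mu^{-1/\gamma}$.
\end{proof}

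We call $(\tau,L,v,H,G)$ a \emph{block}. The second lemma shows that well-separated blocks use up two dimensions each.

\begin{lemma}\label{rank}
Let $n\leq2p+1$, and let $(\tau_j,L_j,v_j,H_j,G_j)$, $0\leq j\leq p$, be blocks of one sequence with $2\tau_j\leq\tau_{j+1}$. Put $L:=\max_jL_j$, and let $\eps$ be the largest of the numbers
\begin{equation}\label{small}
\frac1{H_j},\quad\frac{H_j}{\tau_j}\quad(0\leq j\leq p),\qquad
\frac{H_i}{H_j},\quad\frac{v_i^{2\theta-1}}{\tau_iv_jH_j}\quad(0\leq i<j\leq p).
\end{equation}
Then $\eps\geq c_pL^{-4p-8}$, where $c_p>0$ depends only on $p$.
\end{lemma}
\begin{proof}
Choose $t_j\in G_j$ independently and uniformly at random. With $\mathbf e_s$ denoting the unit sequence at $s$, define the weights
\[
\phi_j^1:=\frac1{H_j}\sum_{s=0}^{H_j-1}(\mathbf e_{t_j+s}-\mathbf e_{t_j+H_j+s}),\qquad
\phi_j^2:=\mathbf e_{t_j}-2\mathbf e_{t_j+H_j}+\mathbf e_{t_j+2H_j}.
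\]
They are supported in $[t_j,t_j+2H_j]$ and have $\ell^1$ norm at most $4$. For $s\geq t_j$ we have $\|a_s\|\leq v_j$ and $\|m_s-m_{s+1}\|\leq v_j$. Therefore
\begin{equation}\label{sizes}
\|a(\phi_j^e)\|\leq4v_j,\qquad\|m(\phi_j^e)\|\leq8v_jH_j,\qquad e=1,2.
\end{equation}
Consider the square matrix of order $2p+2$ with entries
\[
\Gamma_{ij}^{ef}:=\frac{\langle a(\phi_i^e),m(\phi_j^f)\rangle}{v_iv_jH_j},
\]
where $(i,e)$ indexes the rows and $(j,f)$ the columns. Its entries are bounded by $32$ in modulus. Its rank is at most $n$, so $\det\Gamma=0$.

We first estimate $S(\phi_i^e,\phi_j^f)$. For fixed integers $0\leq u,w\leq2H_j$, Lemma \ref{basic} $(ii)$ gives $\sum_{t\in G_j}q(t+u,t+w)\leq2v_j^2H_j^2$. By Lemma \ref{basic} $(iii)$,
\[
\mathbb E\,|S(\phi_j^e,\phi_j^f)|\leq\frac{32v_j^2H_j^2}{|G_j|}\leq32L^2\eps\,v_j^2H_j .
\]
Now let $i<j$ and fix integers $u,w\geq0$. On $G_i\times G_j$ the difference $t-s$ takes at most $2\tau_j$ values. For each value, the sum of $q(s+u,t+w)$ is at most $v_i^{2\theta}/2$, by Lemma \ref{basic} $(ii)$ and \eqref{norm} with $k=\min G_i$. Hence
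\[
\mathbb E\,|S(\phi_i^e,\phi_j^f)|\leq\frac{16\tau_jv_i^{2\theta}}{|G_i||G_j|}
\leq\frac{16L^4v_i^{2\theta}}{\tau_i}\leq16L^4\eps\,v_iv_jH_j .
\]
Dividing by $v_iv_jH_j$ and adding these finitely many expectations, we can fix $t_0,\dots,t_p$ so that
\begin{equation}\label{skew}
S(\phi_i^e,\phi_j^f)=O(L^4\eps)\,v_iv_jH_j\qquad\text{for all }i\leq j\text{ and }e,f\in\{1,2\}.
\end{equation}
Here and below, the implied constants depend only on $p$.

For $i<j$, \eqref{sizes} and \eqref{skew} give $|\Gamma_{ij}^{ef}|\leq O(L^4\eps)+32H_i/H_j=O(L^4\eps)$. For $i=j$, \eqref{skew} says that $\Gamma_{jj}^{11}$, $\Gamma_{jj}^{22}$ and $\Gamma_{jj}^{12}+\Gamma_{jj}^{21}$ are $O(L^4\eps)$. Furthermore,
\[
a(\phi_j^1)=\Delta_{H_j}(t_j)/H_j,\qquad m(\phi_j^2)=\Delta_{H_j}(t_j)-\tfrac12a(\phi_j^2).
\]
Thus $\Gamma_{jj}^{12}=s_j+O(1/H_j)$, where $s_j:=\|\Delta_{H_j}(t_j)\|^2/(v_jH_j)^2\in[(2L)^{-2},4]$.

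Consequently, $\Gamma$ differs entrywise by $O(L^4\eps)$ from a block lower triangular matrix with entries bounded by $32$ and diagonal blocks $\left(\begin{smallmatrix}0&s_j\\-s_j&0\end{smallmatrix}\right)$. That matrix has determinant at least $(2L)^{-4p-4}$. Since $\det\Gamma=0$ and the determinant is Lipschitz on bounded sets, we obtain $(2L)^{-4p-4}=O(L^4\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{core}]
The left side of \eqref{star} is nonnegative, so $\Theta>0$. Choose $\kappa>1$ so that the left side is smaller than $\kappa^{-p}\Theta$, and put $\sigma_i:=\kappa^i$ for $i\geq0$.

Suppose that the theorem fails. Then for every integer $N\geq2$ there are $K_N\geq N$ and a sequence as in the theorem with $r_k\geq k^{-\alpha}$ on $[K_N,K_N^N]$. For fixed $i$ and large $N$, Lemma \ref{block} provides a block of this sequence with $\tau_i=\lceil K_N^{\sigma_i}\rceil$ and $L_i=O(\ln K_N)$. Passing to a diagonal subsequence, we may assume that the limits
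\[
\nu_i:=\lim_{N\to\infty}\frac{\ln(1/v_i)}{\ln K_N},\qquad h_i:=\lim_{N\to\infty}\frac{\ln H_i}{\ln K_N}
\]
exist for every $i$. From \eqref{Hrange} and $v_i\geq(2\tau_i)^{-\alpha}$ we get
\begin{equation}\label{limits}
\sigma_i\leq\gamma h_i\leq\bar\gamma\nu_i\leq\lambda\sigma_i .
\end{equation}
In particular, $0<h_i<\sigma_i$ and $\sigma_i-(1-2\theta)\nu_i\geq\Theta\sigma_i/\bar\gamma$.

Call two indices $i<l$ \emph{separated} if
\[
h_i<h_l\qquad\text{and}\qquad\bar\gamma(\nu_l-h_l)<\Theta\sigma_i .
\]
In that case $(1-2\theta)\nu_i-\sigma_i+\nu_l-h_l<0$. If $p+1$ indices were pairwise separated, all the numbers \eqref{small} for their blocks would be bounded by a fixed negative power of $K_N$ for large $N$. This contradicts Lemma \ref{rank}. We finish by finding $p+1$ such indices.

Let $0=l_1<l_2<\cdots$ be the indices $l$ for which $h_l>h_i$ for all $0\leq i<l$. There are infinitely many, since $h_i\to\infty$. Put $d_j:=l_{j+1}-l_j$ and $\xi_j:=\kappa^{d_j-1}$. By \eqref{limits},
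\[
\lambda\sigma_{l_j}\geq\gamma h_{l_j}\geq\gamma h_{l_{j+1}-1}\geq\xi_j\sigma_{l_j}.
\]
Hence $1\leq\xi_j\leq\lambda$, the $d_j$ are bounded, and
\begin{equation}\label{radius}
\bar\gamma(\nu_{l_j}-h_{l_j})\leq\big(\lambda-(1-\theta)\xi_j\big)\sigma_{l_j}
<\Theta\kappa^{-p}\xi_j^{1-p}\sigma_{l_j}=\Theta\kappa^{\,l_j-(p-1)d_j-1}.
\end{equation}
Let $J_j$ be the set of integers $i$ with $l_j-(p-1)d_j-1\leq i<l_j$. Then
\[
\sum_{j=1}^M|J_j|=(p-1)l_{M+1}+M .
\]
Negative integers contribute a bounded amount to this sum, and all other elements lie in $[0,l_M)$. For large $M$, some $i\geq0$ therefore belongs to $p$ of the sets $J_j$. By \eqref{radius} and the choice of the $l_j$, this $i$ and the corresponding $p$ indices $l_j$ are pairwise separated.
\end{proof}

\section{Local convergence rate analysis}
In this section, we determine $\alpha_n(\gamma)$ for large odd $n$, and asymptotically for all $n$. We write $e_k\asymp f_k$ if $e_k/f_k$ stays between two positive constants for large $k$. The main result is the following.

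\begin{theorem}\label{local}
Let $p:=\lfloor n/2\rfloor$ and $\mu>0$.
\begin{itemize}
\item[$(i)$] For $0<\alpha<A_p(\gamma)$ there is $C=C(n,\gamma,\mu,\alpha)$ with the following property. If $T$ acts on a subset of $\bR^n$, is $\mu$-GAN with exponent $\gamma$ and has a fixed-point, then all its Picard sequences satisfy
\[
\min_{K\leq k\leq K^C}k^\alpha\|x^{k+1}-x^k\|\leq2\,d(x^0,\Fix T)\qquad\text{for all }K\geq C.
\]
\item[$(ii)$] Let $n$ be odd, $p\geq2\gamma/(\gamma-1)$ and $A_p(\gamma)<\alpha<1$. Then some $\mu$-GAN operator with exponent $\gamma$ on a compact subset of $\bR^n$ has a fixed-point and a Picard sequence with $\|x^{k+1}-x^k\|\asymp k^{-\alpha}$. For $\gamma=2$, the operator can be taken to act on all of $\bR^n$.
\end{itemize}
\end{theorem}

For $(ii)$ we first prescribe the sequence and then define the operator. This way of constructing examples, together with the use of Kirszbraun's theorem, appears in \cite{GL} and more recently in \cite{BT}. Our sequence rotates in $p$ planes, which take turns in carrying the largest speed. The remaining coordinate decreases very slowly, and its contraction pays for stopping and restarting the rotations.

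\begin{proposition}\label{construct}
Let $p\geq2$, $\xi>1$, $\mu>0$ and
\begin{equation}\label{cond}
\max\left\{\xi^{1-p},\ \frac{1+\xi^p/\gamma}{1+\xi^{p-1}}\right\}<\alpha<1 .
\end{equation}
Then some $\mu$-GAN operator with exponent $\gamma$ on a compact subset of $\bR^{2p+1}$ has a fixed-point and a Picard sequence with $r_k\asymp k^{-\alpha}$.
\end{proposition}
\begin{proof}
\emph{Step 1: the curve.} By \eqref{cond}, $\alpha\xi^{p-1}>1$ and $(\alpha-\xi/\gamma)\xi^{p-1}>1-\alpha>0$. Hence, for a small $\eps\in(0,1)$, the numbers $\bar\alpha:=\alpha-\eps$ and $\beta:=1/\gamma+\eps$ satisfy
\begin{equation}\label{slack}
\bar\alpha-\beta\xi\geq3\eps\xi,\qquad\bar\alpha\xi^{p-1}\geq1+3\eps,\qquad
(\bar\alpha-\beta\xi)\xi^{p-1}\geq1-\alpha+3\eps .
\end{equation}
In particular, $\beta<1$. Let $\tau_j:=\tau_0^{\xi^j}$, with $\tau_0>1$ so large that $\tau_{j+1}\geq4\tau_j$ for all $j\geq0$. For $j\geq p-1$ put
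\[
b_j:=\tau_{j+1-p},\qquad\omega_j:=\tau_{j+1}^{-\beta},\qquad W_j:=\omega_j^{-1}\tau_j^{-\bar\alpha}.
\]
The three inequalities \eqref{slack} give, respectively,
\begin{equation}\label{W}
W_j\leq\tau_{j+1}^{-3\eps},\qquad\omega_jW_j\leq b_j^{-1-3\eps},\qquad W_j\leq b_j^{\alpha-1-3\eps}.
\end{equation}
Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For real $t\geq1$ define
\[
R_j(t):=\omega_j^{-1}\chi\Big(\frac t{b_j}-3\Big)\chi\Big(2-\frac t{\tau_{j+1}}\Big)\,t^{-\eps}(t+\tau_j)^{-\bar\alpha},
\qquad y_j(t):=R_j(t)e^{\ii\omega_jt}.
\]
These functions vanish outside $I_j:=[3b_j,2\tau_{j+1}]$, and both cutoffs equal $1$ on $[\tau_j,\tau_{j+1}]$. In this proof, $C$ denotes constants independent of $j$ and of the time variables. From the definition,
\begin{equation}\label{R}
R_j(t)+t|R_j'(t)|+t^2|R_j''(t)|\leq CW_j,\qquad\omega_jR_j(t)\leq t^{-\alpha},
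\end{equation}
and
\begin{equation}\label{decay}
tR_j'(t)+\eps R_j(t)\leq0\qquad\text{for }t>4b_j .
\end{equation}
Identify $\bR^{2p+1}$ with $\bR\times\bC^p$ and set
\[
X(t):=\big(t^{-\eps},Y_1(t),\dots,Y_p(t)\big),\qquad Y_l:=\sum_{j\equiv l\ (\mathrm{mod}\ p)}y_j .
\]
Since $b_{j+p}=\tau_{j+1}$, the intervals $I_j$ belonging to one coordinate $Y_l$ are disjoint. By \eqref{W} and \eqref{R}, $X(t)\to0$ and $\|X'(t)\|\leq Ct^{-\alpha}$. On $[\tau_j,\tau_{j+1}]$ we also have $\|X'(t)\|\geq\omega_jR_j(t)\geq t^{-\alpha}/2$.

\emph{Step 2: estimates in one plane.} For $1\leq s<t$ let $\delta:=(t-s)/t$, and for a function $F(s,t)$ let
\[
\mL F:=s(\partial_s+\partial_t)F+\eps F.
\]
We claim that each coordinate $Y=Y_l$ satisfies
\begin{align}
\mL\,|Y(s)-Y(t)|^2&\leq Cs^{-3\eps}\delta^2,\label{claim1}\\
|Y'(s)-Y'(t)|&\leq Cs^{-\beta}\big(|Y(s)-Y(t)|+s^{-3\eps}\delta\big).\label{claim2}
\end{align}
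Both are trivial if none of the intervals $I_j$ of this coordinate contains $s$ or $t$.

\emph{Case 1: exactly one such interval $I_j$ contains $s$ or $t$.} Then $Y=y_j$ near both points, and $s\leq2\tau_{j+1}$. Dropping the index $j$, we have $W\leq Cs^{-3\eps}$ and $\omega\leq Cs^{-\beta}$. Moreover,
\[
|R(s)-R(t)|+s|R'(s)-R'(t)|\leq CW\delta .
\]
This follows from \eqref{R} directly if $\delta\geq1/2$, and from the mean value theorem otherwise. Now
\[
|Y(s)-Y(t)|^2=(R(s)-R(t))^2+R(s)R(t)\Sigma,\qquad\Sigma:=4\sin^2\frac{\omega(t-s)}2 .
\]
The first term contributes at most $CW^2\delta^2$ to \eqref{claim1}. Since $(\partial_s+\partial_t)\Sigma=0$, the second contributes
\[
\Big[\big(sR'(s)+\eps R(s)\big)R(t)+sR(s)R'(t)\Big]\Sigma .
\]
If $s>4b$, this is nonpositive by \eqref{decay}. If $s\leq4b$, it is at most $CW^2\Sigma\leq Cs^{-6\eps}\delta^2$. Indeed, the last bound is clear for $\delta\geq1/2$, while for $\delta<1/2$ the second inequality of \eqref{W} gives
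\[
W\sqrt\Sigma\leq W\omega(t-s)\leq2b^{-1-3\eps}s\delta\leq Cs^{-3\eps}\delta.
\]
This proves \eqref{claim1}. Estimate \eqref{claim2} follows from $y_j'(t)=\ii\omega y_j(t)+R'(t)e^{\ii\omega t}$ and
\[
|R'(s)e^{\ii\omega s}-R'(t)e^{\ii\omega t}|\leq|R'(s)-R'(t)|+|R'(t)|\,\omega(t-s)\leq CW\delta\,(s^{-1}+\omega).
\]

\emph{Case 2: $s\in I_j$ and $t\in I_{j'}$ with $j'\geq j+p$.} Then $s\leq2\tau_{j+1}\leq2b_{j'}$ and $t\geq3b_{j'}$, so $\delta\geq1/3$. Also $W_j,W_{j'}\leq Cs^{-3\eps}$ and $\omega_{j'}<\omega_j\leq Cs^{-\beta}$. Hence $|Y'(s)|+|Y'(t)|\leq Cs^{-\beta-3\eps}$, which gives \eqref{claim2}. Next,
\[
|Y(s)-Y(t)|^2=R_j(s)^2+R_{j'}(t)^2-2R_j(s)R_{j'}(t)\cos(\omega_js-\omega_{j'}t).
\]
When $\mL$ is applied, every term is $O(s^{-6\eps})$ except the one in which the cosine is differentiated. By \eqref{R} and the third inequality of \eqref{W}, that term is at most
\[
2s\,\omega_jR_j(s)R_{j'}(t)\leq Cs^{1-\alpha}b_{j'}^{\alpha-1-3\eps}\leq Cs^{-3\eps}.
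\]
This proves \eqref{claim1}.

\emph{Step 3: estimates for the curve.} Let $F_0:=(s^{-\eps}-t^{-\eps})^2$. Since $(1-\delta)^\eps\leq1-\eps\delta$, we have $F_0\geq\eps^2s^{-2\eps}\delta^2$. Also,
\[
s(\partial_s+\partial_t)F_0=-2\eps(s^{-\eps}-t^{-\eps})\Big(s^{-\eps}-\frac st\,t^{-\eps}\Big)\leq-2\eps F_0 .
\]
Adding \eqref{claim1} over the planes, we get for all large $s$ and all $t>s$
\begin{equation}\label{contract}
\mL\,\|X(s)-X(t)\|^2\leq(-\eps^3s^{-2\eps}+Cs^{-3\eps})\delta^2\leq0 .
\end{equation}
The first coordinate of $X'(s)-X'(t)$ is at most $Cs^{-1-\eps}\delta$ in modulus, and $s^{-\eps}\delta\leq\eps^{-1}\|X(s)-X(t)\|$. Together with \eqref{claim2}, this gives
\begin{equation}\label{lip}
\|X'(s)-X'(t)\|\leq Cs^{-\beta}\|X(s)-X(t)\| .
\end{equation}

\emph{Step 4: the operator.} For a large integer $k_0$, let $D$ consist of $0$ and the points $X(k)$ with integer $k\geq k_0$. These points are distinct and $D$ is compact. Define $T0:=0$ and $TX(k):=X(k+1)$.

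For integers $k_0\leq s<t$, put $\ell(u):=\|X(s+u)-X(t+u)\|$. By \eqref{contract}, $(s+u)^\eps\ell(u)^2$ is nonincreasing. Thus $\ell$ is nonincreasing and
\[
\ell(0)^\gamma-\ell(1)^\gamma\geq\ell(0)^\gamma/(Cs).
\]
Integrating \eqref{lip} over a unit time gives
\[
\|(\mI-T)X(s)-(\mI-T)X(t)\|^\gamma\leq Cs^{-\beta\gamma}\ell(0)^\gamma .
\]
Since $\beta\gamma>1$, inequality \eqref{GAN} holds for all these pairs once $k_0$ is large. Letting $t\to\infty$ covers the pairs containing $0$.

Finally, \eqref{lip} gives $X(k+1)-X(k)=X'(k)+O(k^{-\alpha-\beta})$. By Step 1, the Picard sequence starting at $X(k_0)$ has $r_k\asymp k^{-\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
For $(i)$, we may assume that $\alpha\geq1/\gamma$. By nonexpansiveness, the sequence has diameter at most $2d(x^0,\Fix T)$, and we may assume that this number is positive. Rescaling by it preserves \eqref{GAN} and gives a $0$-normalized sequence. With $\theta=0$ and $\lambda=\alpha\gamma<\gamma$, condition \eqref{star} reads $\xi^{p-1}(\lambda-\xi)<\gamma-\lambda$ for $1\leq\xi\leq\lambda$. It holds because $\alpha<A_p(\gamma)$. Theorem \ref{core} now gives $(i)$.

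For $(ii)$, Lemma \ref{Alemma} $(ii)$ shows that \eqref{cond} holds with $\xi=\xi_p$. We apply Proposition \ref{construct} and, when $\gamma=2$, Kirszbraun's theorem.
\end{proof}

\begin{corollary}\label{exact}
For $p\geq2\gamma/(\gamma-1)$ we have $\alpha_{2p+1}(\gamma)=A_p(\gamma)$. As $n\to\infty$ through all integers,
\[
\alpha_n(\gamma)=\frac1\gamma+\frac2{\gamma n}\Big(\ln n+1+\ln\frac{\gamma-1}2+o(1)\Big).
\]
As $\eps\to0^+$, the least dimension in which the steps of an averaged iteration with a fixed-point can sustain the exponent $\frac12+\eps$ is $(1+o(1))\eps^{-1}\ln(1/\eps)$.
\end{corollary}
\begin{proof}
Theorem \ref{local} $(i)$, applied with a slightly larger exponent, gives $\liminf k^\alpha r_k=0$ for every $\alpha<A_p$. Together with $(ii)$, this proves the first assertion. For large $p$ we also get $A_p\leq\alpha_{2p}(\gamma)\leq\alpha_{2p-1}(\gamma)=A_{p-1}$, so the expansion follows from Lemma \ref{Alemma} $(iii)$. The last assertion follows by inverting $\alpha_n(2)-\frac12=(1+o(1))(\ln n)/n$.
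\end{proof}

In low dimensions our estimates do not meet. For $2\leq n\leq7$ they give $\alpha_n(2)\geq3/4$. Taking $\xi=2^{1/(2p-1)}$ in Proposition \ref{construct} gives $\alpha_5(2)\leq2^{-1/3}<0.794$ and $\alpha_7(2)\leq2^{-2/5}<0.758$.

\section{Global convergence rate analysis}
We now turn to the distance between an iterate and the limit. In this section $T$ acts on all of $\bR^n$ and has a fixed-point. If $T$ is GAN, each Picard sequence converges to some $x^*\in\Fix T$ \cite[Theorem 4.1]{LX}. Following \cite{BLT}, we say that $T$ is \emph{boundedly H\"older regular} with exponent $\theta$ if for every bounded set $E$ there is $M>0$ such that
\[
d(x,\Fix T)\leq M\|x-Tx\|^\theta\qquad\text{for all }x\in E.
\]

\begin{theorem}\label{global}
Let $p:=\lfloor n/2\rfloor$ and $\theta\in(0,1)$.
\begin{itemize}
\item[$(i)$] There is $\lambda_*=\lambda_*(n,\gamma,\theta)>1$ with the following property. If $T$ is GAN with exponent $\gamma$ and boundedly H\"older regular with exponent $\theta$, then all its Picard sequences satisfy
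\[
\liminf_{k\to\infty}k^{\frac{\lambda\theta}{\gamma(1-\theta)}}\|x^k-x^*\|=0\qquad\text{for all }\lambda<\lambda_* .
\]
For $\theta\geq1/2$ and $n\geq4$, one can take $\lambda_*=\big(1+(\gamma-1)(1-\theta)/\theta\big)^{1/p}$.
\item[$(ii)$] Some firmly nonexpansive operator on $\bR^n$, boundedly H\"older regular with exponent $\theta$, has a Picard sequence for which $\{\|x^k-x^*\|\}$ sustains the exponent
\begin{equation}\label{gexp}
\theta^{-1/p}\,\frac{\theta}{2(1-\theta)} .
\end{equation}
\end{itemize}
Thus, for $\gamma=2$, $\theta\in[\frac12,1)$ and $n\geq4$, the smallest exponent that can be sustained is \eqref{gexp}.
\end{theorem}

The example is a product of planar operators, which we construct first.

\begin{lemma}\label{plane}
Let $\theta\in(0,1)$, let $\rho_0>0$ be sufficiently small, and put $\rho_{j+1}:=\rho_j^{1/\theta}$. There is a firmly nonexpansive operator $T$ on $\bC$, boundedly H\"older regular with exponent $\theta$ and with $\Fix T=\{0\}$, such that for every $j\geq0$,
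\[
|T^k\rho_0|\geq\rho_j/2\qquad\text{for }0\leq k\leq\tfrac1{20}\,\rho_j^{-2(1-\theta)/\theta}.
\]
\end{lemma}
\begin{proof}
For $\rho>0$ let $\varphi_\rho(r):=0$ for $0\leq r\leq\rho$, and
\[
\varphi_\rho(r):=\frac\rho r\sqrt{1-\frac{\rho^2}{r^2}}+\ii\Big(1-\frac{\rho^2}{r^2}\Big)\qquad\text{for }r>\rho .
\]
Then $|\varphi_\rho|\leq1$. For $r=|z|>\rho$, the field $z\mapsto\varphi_\rho(|z|)z$ has radial component $u=\rho\sqrt{1-\rho^2/r^2}$ and angular component $w=r-\rho^2/r$. In the polar frame, the symmetric part of its Jacobian has positive diagonal entries $u'$ and $u/r$, with product $\rho^4/r^4$. Its off-diagonal entry is $(w'-w/r)/2=\rho^2/r^2$, so it is positive semidefinite. The field is continuous and vanishes on the disc, and a line meets the circle $|z|=\rho$ at most twice. Hence the field is monotone.

Put $\omega_j:=\rho_j^{(1-\theta)/\theta}=\rho_{j+1}/\rho_j$. For small $\rho_0$ we have $\omega_0\leq1/2$ and $\omega_{j+1}\leq\omega_j/2$. Let $\varphi:=\sum_{j\geq0}\omega_j\varphi_{\rho_{j+1}}$, so that $|\varphi|\leq1$, and let $V(z):=\varphi(|z|)z$. This field is continuous and monotone. By Minty's theorem \cite{Mi}, $T:=(\mI+V)^{-1}$ is defined everywhere and firmly nonexpansive. It satisfies
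\[
z=\big(1+\varphi(|Tz|)\big)Tz,\qquad z-Tz=V(Tz),\qquad|Tz|\geq|z|/2 .
\]

For $2\rho_{j+1}<r\leq2\rho_j$ we have $\operatorname{Im}\varphi(r)\geq\frac34\omega_j\geq\frac34(r/2)^{(1-\theta)/\theta}$. For $r>2\rho_0$ we have $\operatorname{Im}\varphi(r)\geq\frac34\omega_0$. Hence, on each bounded set, $|z-Tz|\geq c|z|^{1/\theta}$ for some $c>0$. This proves the regularity and shows that $\Fix T=\{0\}$.

For $\rho_j/4\leq r\leq\rho_j$, only the terms of index at least $j$ contribute to $\varphi(r)$. Thus $|\varphi(r)|\leq2\omega_j$ and $\operatorname{Re}\varphi(r)\leq2\omega_j\rho_{j+1}/r\leq8\omega_j^2$, so $|1+\varphi(r)|\leq e^{10\omega_j^2}$. We show by induction that $z^k:=T^k\rho_0$ satisfies
\[
|z^k|\geq\rho_je^{-10k\omega_j^2}\geq\rho_j/2\qquad\text{for }0\leq k\leq\omega_j^{-2}/20.
\]
This is clear for $k=0$. In the inductive step, either $|z^{k+1}|\geq\rho_j$, or $\rho_j/4\leq|z^{k+1}|<\rho_j$ and then $|z^{k+1}|\geq e^{-10\omega_j^2}|z^k|$.
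\end{proof}

\begin{proof}[Proof of Theorem \ref{global}]
We first prove $(i)$. The Picard sequence is bounded, so for $s,t\geq k$,
\[
\|x^s-x^t\|\leq2d(x^k,\Fix T)\leq2Mr_k^\theta .
\]
After multiplication by $(2M)^{-1/(1-\theta)}$ the sequence is $\theta$-normalized, and then $\|x^k-x^*\|\leq r_k^\theta$. By Theorem \ref{core}, it suffices to verify \eqref{star} for $1\leq\lambda<\lambda_*$, with $\lambda_*\leq\gamma$. The lower limit is then zero because $\lambda$ can be increased slightly.

At $\lambda=1$, condition \eqref{star} reads $\theta<\theta+(\gamma-1)(1-\theta)$, which is true. By continuity, it holds on some interval $[1,\lambda_*)$. Now let $\theta\geq1/2$ and $p\geq2$. Then $\Theta=\theta+(\gamma-1)(1-\theta)$. Since $p(1-\theta)\leq p-1$, the function maximized in \eqref{star} is nondecreasing on $[1,\lambda]$, and its maximum is $\theta\lambda^p$. This gives the stated $\lambda_*$, which is at most $\gamma^{1/p}$.

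For $(ii)$, let $\lambda:=\theta^{-1/p}$ and $\varrho_i:=\varrho_0^{\lambda^i}$, with $\varrho_0$ small. Take the product of the $p$ operators of Lemma \ref{plane} with initial radii $\varrho_0,\dots,\varrho_{p-1}$. If $n$ is odd, let the operator send the remaining coordinate to $0$. The product is firmly nonexpansive and boundedly H\"older regular with exponent $\theta$, and its only fixed-point is $0$. Start each plane at its initial radius. Since $\varrho_{i+p}=\varrho_i^{1/\theta}$, every $\varrho_i$ occurs as a radius in one of the planes. Hence $\|x^k\|\geq\varrho_i/2$ for $k\leq k_i:=\varrho_i^{-2(1-\theta)/\theta}/20$. For $k_{i-1}<k\leq k_i$ we conclude that
\[
\|x^k\|\geq\tfrac12\varrho_{i-1}^\lambda\geq\tfrac12(20k)^{-\frac{\lambda\theta}{2(1-\theta)}} .
\]
Finally, the explicit $\lambda_*$ in $(i)$ equals $\theta^{-1/p}$ when $\gamma=2$.
\end{proof}

\begin{remark}
For averaged operators, the improved rates cannot be required at every $k$. At $k=\lfloor\omega_j^{-2}/20\rfloor$, the sequence of Lemma \ref{plane} satisfies $|z^k|\geq ck^{-\theta/(2(1-\theta))}$, and hence $|z^{k+1}-z^k|\geq c'k^{-1/(2(1-\theta))}$. The last exponent tends to $1/2$ as $\theta\to0$. Thus both classical exponents are optimal along subsequences, already in the plane.
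\end{remark}

Table \ref{tab} lists some of the thresholds given by Corollary \ref{exact} and Theorem \ref{global}.

\begin{table}[ht]
\centering
\caption{Infimum of the exponents sustained by averaged iterations in $\bR^n$}\label{tab}
\begin{tabular}{l|cccccc}
\toprule
Dimension $n$&9&11&21&101&1001&$n\to\infty$\\
\midrule
Local rate&0.743&0.729&0.665&0.550&0.507&$1/2$\\
Global rate, $\theta=1/2$&0.595&0.574&0.536&0.507&0.501&$1/2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Convergence rate analysis for optimization}
In this section, we apply the preceding results to some standard algorithms. The firmly nonexpansive operators on $\bR^n$ are exactly the resolvents of maximal monotone operators \cite{BC,Mi}. Taking $\gamma=2$ and $\mu=1$, we see that the exact thresholds above are also those of the proximal point algorithm with a constant step size. The upper estimates apply as well to Douglas--Rachford splitting, whose operator is firmly nonexpansive.

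We next consider the three-term model of \cite{LX},
\[
\min_{x\in\bR^n}\ \Psi(x):=f(x)+g(Bx)+h(x),
\]
where $f,g,h$ are proper, lower semicontinuous and convex, $\nabla f$ is $L_f$-Lipschitz, and $B\in\bR^{m\times n}$. With the standard inner products, the primal-dual iteration is
\begin{equation}\label{PD}
\begin{cases}
x^{k+1}=\prox_{\beta h}\big(x^k-\beta(\nabla f(x^k)+B^\top y^k)\big),\\
y^{k+1}=\prox_{\eta g^*}\big(y^k+\eta B(2x^{k+1}-x^k)\big).
\end{cases}
\end{equation}
If $0<\beta<2/L_f$, $\eta>0$ and $(\frac1\beta-\frac{L_f}2)(\frac1\eta-\frac{L_f}2)>\|B\|_2^2$, its operator is averaged with respect to an inner product norm on $\bR^{n+m}$ \cite[Proposition 6.1]{LX}.

\begin{proposition}
Suppose that these step size conditions hold, that \eqref{PD} has a fixed-point, and that $g$ is finite everywhere. Let $p:=\lfloor(n+m)/2\rfloor$. Then for all initial vectors and every $\alpha<A_p(2)$,
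\[
\liminf_{k\to\infty}k^\alpha\big(\Psi(x^k)-\min\Psi\big)=0 .
\]
\end{proposition}
\begin{proof}
Put
\begin{align*}
u^k&:=(x^k-x^{k+1})/\beta+\nabla f(x^{k+1})-\nabla f(x^k)+B^\top(y^{k+1}-y^k),\\
e^k&:=(y^k-y^{k+1})/\eta+B(x^{k+1}-x^k).
\end{align*}
The optimality conditions of \eqref{PD} are
\[
u^k-B^\top y^{k+1}\in\partial(f+h)(x^{k+1}),\qquad y^{k+1}\in\partial g(Bx^{k+1}+e^k).
\]
The primal part $\hat x$ of a fixed-point minimizes $\Psi$. Adding the two subgradient inequalities gives
\[
\Psi(x^{k+1})-\Psi(\hat x)\leq g(Bx^{k+1})-g(Bx^{k+1}+e^k)+\langle u^k,x^{k+1}-\hat x\rangle+\langle y^{k+1},e^k\rangle .
\]
The iterates are bounded, and $g$ is Lipschitz on bounded sets. The right side is therefore at most a constant times $\|(x^{k+1},y^{k+1})-(x^k,y^k)\|$. The result follows from Theorem \ref{local} $(i)$, applied with an exponent between $\max\{\alpha,0\}$ and $A_p(2)$.
\end{proof}

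\section{Conclusions}
We have shown that, for $\gamma>1$ and an inner product norm, no single GAN iteration in finite dimensions can sustain the known local or global exponent. Each is beaten infinitely often by a power of $k$ that depends on the dimension. For averaged operators, the local threshold is determined exactly in all odd dimensions $n\geq9$ and asymptotically in general. The global threshold is determined exactly for $n\geq4$ and $\theta\in[\frac12,1)$.

Several cases remain open. We have not found the exact local threshold in even or low dimensions, or the exact global threshold outside the stated range. For $\gamma\neq2$, we do not know whether the examples of Section 4 extend to GAN operators on the whole space. Our argument does not cover norms that are not induced by an inner product.

\begin{thebibliography}{99}
\bibitem{BB} J.-B. Baillon and R. E. Bruck, \emph{The rate of asymptotic regularity is $O(1/\sqrt n)$}, in Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, 1996, pp.~51--81.
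\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{BT} H. H. Bauschke and T. T. Tung, \emph{Ces\`aro means of firmly nonexpansive iterates need not converge strongly}, arXiv:2605.25491, 2026.
\bibitem{BLT} J. M. Borwein, G. Li, and M. K. Tam, \emph{Convergence rate analysis for averaged fixed point iterations in common fixed point problems}, SIAM J. Optim., 27 (2017), pp.~1--33.
\bibitem{BL} H. Br\'ezis and P.-L. Lions, \emph{Produits infinis de r\'esolvantes}, Israel J. Math., 29 (1978), pp.~329--345.
\bibitem{CSYZZ} K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao, \emph{ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound}, arXiv:2608.16610, 2026.
\bibitem{DS} C. M. Dafermos and M. Slemrod, \emph{Asymptotic behavior of nonlinear contraction semigroups}, J. Funct. Anal., 13 (1973), pp.~97--106.
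\bibitem{DY} D. Davis and W. Yin, \emph{Convergence rate analysis of several splitting schemes}, in Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016, pp.~115--163.
\bibitem{GL} A. Genel and J. Lindenstrauss, \emph{An example concerning fixed points}, Israel J. Math., 22 (1975), pp.~81--86.
\bibitem{GY} G. Gu and J. Yang, \emph{Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems}, SIAM J. Optim., 30 (2020), pp.~1905--1921.
\bibitem{Ki} M. D. Kirszbraun, \emph{\"Uber die zusammenziehende und Lipschitzsche Transformationen}, Fund. Math., 22 (1934), pp.~77--108.
\bibitem{LX} Y. Lin and Y. Xu, \emph{Convergence rate analysis for fixed-point iterations of generalized averaged nonexpansive operators}, arXiv:2108.06714, 2021.
\bibitem{LH} K. Liu and J. Hu, \emph{Sharp last-iterate objective bounds for Douglas--Rachford splitting}, arXiv:2612.01305, 2026.
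\bibitem{LL} T. Liu and B. F. Louren\c{c}o, \emph{Concrete convergence rates for common fixed point problems under Karamata regularity}, arXiv:2407.13234, 2024.
\bibitem{Mi} G. J. Minty, \emph{Monotone (nonlinear) operators in Hilbert space}, Duke Math. J., 29 (1962), pp.~341--346.
\end{thebibliography}
\end{document}
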